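# Exact Secrecy Capacity of the Gaussian Z-Interference Channel with Shared Key at High Signal-to-Interference Ratio, Outside a Short Rate Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the 2-user Gaussian Z-interference channel in which the interfering pair shares a key of finite rate and must hide its message from the other receiver. Both encoders may be stochastic. The interference is assumed to be at least as strong as the noise, and weaker than the direct links by an explicit factor of order $\log \mathrm{SNR}$. This covers $\mathrm{INR}=\mathrm{SNR}^{\alpha}$ for every $0\le\alpha<1$ at all sufficiently large SNR. For every key rate, the boundary of the secrecy capacity region is determined exactly, except on one interval of rates of the interfered user. This interval has length at most $0.21+o(1)$ bit, and length $o(1)$ when the key rate is at least half a bit. Below the interval, Gaussian artificial noise with at most two power levels is optimal, and no interference needs to be decoded. Above it, key rate splitting without artificial noise is optimal. The main tool is an extremal entropy inequality for two signals that share their Gaussian noise.

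## I. Introduction

A user who suffers interference from a confidential transmission can also protect that transmission, by spending some of its own power on jamming. A secret key gives a second form of protection. It can shield part of a wiretap code, or it can encrypt a layer that the unintended receiver decodes and removes. The basic question is how these resources should be combined.

Somalatha and Mohapatra [1] posed this question for the 2-user Gaussian Z-interference channel (Z-IC). They proposed key rate splitting and derived outer bounds, but the bounds do not meet in general. An exact answer must rule out every non-Gaussian strategy, including structured jamming aligned with the confidential signal. This paper gives such an answer when the interference is above the noise and well below the direct signals, for all rates outside a short interval.

### A. Related work

The one-time pad [2] and wiretap coding [3], [4] were combined for a single link in [5], [6]. For the Z-IC without a key, Li, Yates and Trappe [7] found the secrecy capacity region to within one bit under weak interference. Jamming by a second transmitter was developed in [8], [9], and Bustin et al. [10] showed that a stochastic encoder at the interfered user enlarges the region. Approximate results are also known with transmitter cooperation [11] and for secure generalized degrees of freedom [12].

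Without secrecy, the sum capacity [13] and the remaining corner point [14] of the weak Z-IC are known. Gaussian optimality cannot be taken for granted in these problems. Liu [15] disproved a natural extremal conjecture for the Z-IC, and Wydaeghe [16] showed that Gaussian Han–Kobayashi coding can be suboptimal on the two-sided channel.

The achievable schemes below are built from known parts. In particular, power control with water-filling follows Costa [17]. The converse borrows the following ideas:

- score projections [18], including their use for overlapping sums [19] and for detecting nonlinear scores [20];
- the study of a maximizer [21] and its multiplicative perturbations [22];
- genie-aided bounds [23];
- the view of nearly extremal distributions as Gaussian mixtures [24].

### B. Contributions

1. The paper proves that Gaussian inputs maximize a weighted combination of $h(X+\sqrt sZ)$, $h(V+Z)$ and $-h(X+V+Z)$ with a power penalty, in every dimension, when $s$ is small (Theorem 3). The entropy power inequality (EPI) does not give this result, because the first two noise variances add up to more than the third. The theorem remains exact when two different Gaussian pairs are tied, which is what time sharing requires.
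2. A second outer bound gives receiver 1 a description of the interference built from its score function (Theorem 4). It is tight when the rate of user 1 is high.
3. Under condition (2) below, these bounds determine the secrecy capacity region for every key rate, outside one explicit interval of rates of user 1 (Theorem 5). The boundary inside that interval is not determined.

## II. System Model

After the channel gains are absorbed into the inputs and the second output is rescaled, the model of [1] is

$$Y_1=X_1+X_2+Z_1,\qquad Y_2=X_2+\sqrt s\,Z_2. \tag{1}$$

All signals lie in $\mathbb R^n$, and the noises are standard Gaussian. The power constraints are $E|X_1|^2\le nP$ and $E|X_2|^2\le nQ$. Here $P=\mathrm{SNR}_1$, $Q=\mathrm{INR}$ and $s=\mathrm{INR}/\mathrm{SNR}_2<1$.

Transmitter $i$ has a uniform message $W_i$ of rate $R_i$ and private randomness. Transmitter 2 and receiver 2 share a uniform key $K$ of rate $R_K$. The messages, the key and the private randomness are independent. A rate pair is achievable if both error probabilities and $I(W_2;Y_1)/n$ tend to zero. The secrecy capacity region is the closure of the set of achievable pairs. Its upper boundary is denoted by $R_2^*(R_1)$.

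Rates are in nats unless bits are stated. Put $C(x)=\frac12\ln(1+x)$ and

$$f(x)=C(x/s)-C(x),\qquad \Gamma=C(P+Q)-R_1,$$

$$M=1+P+Q,\qquad \delta=\frac{2Q\ln M}{M}.$$

The main result assumes

$$Q\ge1,\qquad P\ge\max\{150,\,40Q\},\qquad 1/s\ge\max\{40,\,10+5\ln M\}. \tag{2}$$

If $\mathrm{SNR}_1=\mathrm{SNR}_2=\mathrm{SNR}$ and $\mathrm{INR}=\mathrm{SNR}^\alpha$ with $0\le \alpha<1$, then (2) holds for all large SNR, and $\delta\to0$.

## III. Achievable Schemes

Consider a Gaussian wiretap code [4] of power $x$, used while transmitter 1 sends Gaussian noise of power $y$. It has a uniform randomization index of rate

$$\lambda(x,y)=C(x+y)-C(y)$$

and a secure index of rate $C(x/s)-\lambda(x,y)$. Receiver 2 decodes both. The secure index stays hidden from receiver 1, even if all other codewords are revealed to it.

As in [5], [6], any part of the randomization index can be replaced by one-time-pad ciphertext. The ciphertext is uniform and independent of the messages, so the leakage does not change. The two schemes below use this fact with standard Gaussian random coding.

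### A. Artificial noise with power control

Let $\mathcal D=\{(x,y):x,y\ge0,\ x+y\le P+Q\}$.

**Theorem 1.** *Let $(x,y)$ be a random pair with finitely many values in $\mathcal D$ and $Ex=Q$. The following pair belongs to the secrecy capacity region:*

$$R_1=C(P+Q)-EC(x+y),\qquad R_2=EC(x/s)-\big(E\lambda(x,y)-R_K\big)^+ .$$

*Proof.* Divide the block according to the law of $(x,y)$. In each part, transmitter 2 uses a wiretap code of power $x$. Transmitter 1 sends noise of power $y$ and a codeword of power $P+Q-x-y$, so its average power is $P$. Receiver 1 treats everything except its own codeword as noise. Ciphertext fills a rate $\min\{R_K,E\lambda\}$ of the randomization indices. ∎

### B. Key rate splitting

The next result is a special case of the scheme in [1].

**Theorem 2.** *For $0\le x\le Q$, the pair $R_1=C(P/(1+x))$, $R_2=f(x)+\min\{\Gamma,R_K\}$ belongs to the secrecy capacity region.*

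*Proof.* Transmitter 2 superimposes a wiretap code of power $x$ and a common layer of power $Q-x$. The common layer carries a uniform index of rate

$$C\Big(\frac{Q-x}{1+P+x}\Big)=\Gamma-C(x),$$

which both receivers decode first and subtract. This index and the randomization index have total rate $\Gamma$. Ciphertext fills $\min\{\Gamma,R_K\}$ of that rate. ∎

## IV. Outer Bounds

Write $\|U\|^2=E|U|^2$. Let $N=X+\sqrt t Z$, where $\|X\|<\infty$ and $Z$ is an independent standard Gaussian vector. Let $\rho_N=\nabla\ln p_N(N)$ be the score of $N$ and $J_N=\mathrm{Cov}(\rho_N)$ its Fisher information matrix. The following standard facts are used.

- **(F1)** [18] One has $\rho_N=-E[Z|N]/\sqrt t$, $E[\rho_NN^T]=-I$ and $\mathrm{Cov}(N)^{-1}\preceq J_N\preceq I/t$. If $V$ is independent of $N$, then $\rho_{N+V}=E[\rho_N|N+V]$.
- **(F2)** [18], [25] Adding independent $\mathcal N(0,\epsilon\Sigma)$ noise changes $h(N)$ at rate $\frac12\mathrm{tr}(\Sigma J_N)$ at $\epsilon=0$. Adding $\epsilon LX$, for a matrix $L$, changes it at rate $-E[\rho_N\cdot LX]$. The derivative of mutual information with respect to the SNR of a Gaussian observation is half the minimum mean square error of the observed vector.
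- **(F3)** [26] One has $\frac{d}{dt}\mathrm{tr}J_N=-\|\nabla\rho_N\|^2$, with the Hilbert–Schmidt norm. Hence $n/\mathrm{tr}J_N-t$ is nondecreasing in $t$.
- **(F4)** [21] The entropy $h(N)$ is continuous under weak convergence of $X$ with bounded second moments.

For a given code, define

$$n\alpha_0=I(X_2;Y_2),\quad n\beta_0=I(X_1;X_1+Z_1|W_1),\quad n\gamma_0=I(X_1+X_2;Y_1|W_1).$$

**Lemma 1.** *Up to terms that vanish with $n$, every achievable pair satisfies*

$$\gamma_0\le\Gamma,\qquad R_2\le\alpha_0,\qquad R_2\le\alpha_0+\beta_0-\gamma_0+R_K. \tag{3}$$

*Proof.* Fano's inequality gives $nR_1\le h(Y_1)-h(Y_1|W_1)\le nC(P+Q)-n\gamma_0$. It also gives $nR_2\le I(W_2;Y_2|K)\le n\alpha_0$.

Only the marginal channels matter, so one may take $Y_1=Y_2+X_1+\sqrt{1-s}\,Z''$ with $Z''$ an independent standard Gaussian vector. Then

$$\begin{aligned}nR_2&\overset{(a)}\le nR_K+I(W_2;Y_2)-I(W_2;Y_1,W_1)\\&\overset{(b)}\le nR_K+I(X_2;Y_2)-I(X_2;Y_1|W_1).\end{aligned}$$

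Step (a) uses Fano's inequality at both receivers and the secrecy constraint. Step (b) uses the Markov chain $W_2\to X_2\to Y_2\to(Y_1,W_1)$. Finally, $I(X_2;Y_1|W_1)=n(\gamma_0-\beta_0)$. ∎

### A. An extremal inequality with shared noise

Let $X,V,Z',Z''$ be independent and centered, with finite second moments, where $Z'$ and $Z''$ are standard Gaussian. Put $\tau=\sqrt{1-s}$ and

$$Z=\sqrt sZ'+\tau Z'',\quad A=X+\sqrt sZ',\quad B=V+Z,\quad S=X+V+Z.$$

Define

$$u=A+J_A^{-1}\rho_A,\qquad v=B+J_B^{-1}\rho_B,\qquad d=u+v-E[u+v|S].$$

The vector $u$ vanishes exactly when $A$ is Gaussian, and $v$ vanishes exactly when $B$ is Gaussian. In the usual proof of the EPI, $u$ and $v$ would be independent. Here they are correlated through $Z'$. The next lemma bounds this correlation by the projection loss $d$, up to an exponentially small term.

**Lemma 2.** *If $s\le1/40$ and $J_A\preceq2I$, then*

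$$E[uv^T+vu^T]\preceq\tfrac12\mathrm{Cov}(d)+\eta\,\mathrm{Cov}(v),\qquad \eta=9s\,e^{-2/(5s)}.$$

*Proof.* Fix a direction, and let $u,v,d$ denote the scalar components in that direction. Expand in Hermite components:

$$E[u|Z']=\bar u(Z')=\sum_{k\ge1}u_k(Z'),\qquad E[v|Z]=\bar v(Z)=\sum_{k\ge2}v_k(Z).$$

The second sum starts at $k=2$ because $E[\rho_BZ^T]=-J_B$, which makes $v$ orthogonal to $Z$. Define $H(b)=\sum_{k\ge2}b^k\|v_k\|^2$.

Given $(Z',Z'')$, the variables $u$ and $v$ are independent. Therefore

$$E[uv]=\sum_k s^{k/2}\langle u_k,v_k\rangle\le\|\bar u\|\sqrt{H(s)}. \tag{4}$$

Both $S$ and $v$ are functions of $(X,V,Z)$. By Jensen's inequality,

$$\|d\|^2\ge E\,\mathrm{Var}(u|X,Z)\ge E\,\mathrm{Var}(\bar u|Z)\ge\tau^2\|\bar u\|^2. \tag{5}$$

To bound $H$, a test function orthogonal to every function of $S$ is constructed. Take $b=1/8$ and

$$\phi=\sum_{k\ge2}(b/\tau)^k\Big(v_k(Z'')+\frac{\tau}{k}\,\rho_A\cdot\nabla v_k(Z'')\Big).$$

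Recall that $S=A+V+\tau Z''$. For smooth compactly supported $\psi$, integration by parts in $Z''$ gives

$$E[v_k(Z'')\psi(S)]=\frac\tau kE[\nabla v_k(Z'')\cdot\nabla\psi(S)].$$

Integration by parts in $A$ gives the opposite value for the second term of $\phi$. Hence $E[\phi|S]=0$.

Also $E[u\phi]=0$, since $v_k$ and $\nabla v_k$ have mean zero for $k\ge2$. It follows that $E[v\phi]=E[d\phi]$. Using $\|\nabla v_k\|^2=k\|v_k\|^2$ and $J_A\preceq 2I$,

$$\|\phi\|^2\le2H(b^2/\tau^2)\le2(b/\tau^2)^2H(b). \tag{6}$$

Let $\Theta_j$ be the component of $\bar v(\sqrt sZ'+\tau Z'')$ that has degree $j$ in $Z''$ and positive degree in $Z'$. Then

$$\|\Theta_j\|^2=\sum_{m>j}\binom mj\tau^{2j}s^{m-j}\|v_m\|^2,$$

so that $\sum_j(b/\tau^2)^j\|\Theta_j\|^2=H(b+s)-H(b)$.

The function $k^{-1}E[\rho_A|Z']\cdot\nabla v_k(Z'')$ has degree $k-1$ in $Z''$, mean zero in $Z'$, and norm at most $\|v_k\|$. The Cauchy–Schwarz inequality now gives

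$$\begin{aligned}E[v\phi]&\ge H(b)-\tau\sum_{k\ge2}(b/\tau)^k\|v_k\|\,\|\Theta_{k-1}\|\\&\ge H(b)-\sqrt{bH(b)\big(H(b+s)-H(b)\big)}.\end{aligned}$$

Combining this with (6),

$$\sqrt{H(b)}\le\sqrt2\,(b/\tau^2)\|d\|+\sqrt{b\big(H(b+s)-H(b)\big)}.$$

Square both sides, using $(p+q)^2\le4p^2+\frac43q^2$ and $\tau^4\ge3/4$. The result is

$$7H(b)\le\|d\|^2+H(b+s).$$

For $k\le(\ln6)/(8s)$, one has $(b+s)^k\le6b^k$. For larger $k$, one has $(b+s)^k\le0.15^k\le e^{-2/(5s)}$. Therefore

$$H(b)\le\|d\|^2+e^{-2/(5s)}\|v\|^2.$$

Since $H(s)\le(8s)^2H(b)$, inequalities (4) and (5) yield

$$2E[uv]\le\frac{16s}{\tau}\Big(\|d\|^2+\frac12e^{-2/(5s)}\|v\|^2\Big).$$

For $s\le1/40$ this implies the lemma. ∎

**Theorem 3.** *Let $\mu,\theta,\ell>0$ and $\kappa=\mu+\theta$. Suppose that*

$$s\le\frac1{40},\qquad\kappa+\ell\le2,\qquad36\,s\,e^{-2/(5s)}\Big(\frac\kappa\mu\Big)^2\Big(1+\frac1\ell\Big)<1. \tag{7}$$

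*Then all independent $X,V\in\mathbb R^n$ with finite second moments satisfy*

$$I(X;A)+\theta I(V;B)-\kappa I(X+V;S)-\frac\ell2\|X\|^2\le n\max_{x,y\ge0}\varphi(x,y), \tag{8}$$

*where $\varphi(x,y)=C(x/s)+\theta C(y)-\kappa C(x+y)-\ell x/2$.*

*Proof.* Subtract $\frac{\ell'}2\|V\|^2$ from the left side. It suffices to prove the resulting inequality for every $\ell'>0$.

Since $I(V;B)\le I(X+V;S)$, maximizing sequences have bounded second moments. By tightness, (F4) and lower semicontinuity of second moments, a maximizer exists. It is centered. Denote its covariance matrices by $K_X$, $K_V$ and $K_S$.

**Optimality conditions.** Adding Gaussian noise to $X$ or to $V$ cannot increase the objective. By (F2),

$$H_X:=\kappa J_S+\ell I-J_A\succeq0,\qquad H_V:=\kappa J_S+\ell'I-\theta J_B\succeq0. \tag{9}$$

In particular $J_A\preceq2I$, so Lemma 2 applies. Linear perturbations of $X$ and $V$ give

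$$E[(\kappa\rho_S-\rho_A)X^T]=\ell K_X,\qquad E[(\kappa\rho_S-\theta\rho_B)V^T]=\ell'K_V. \tag{10}$$

Next, multiply the law of $X$ by $1+\epsilon g$, where $g$ is bounded and has mean zero, and recenter. The second-order term of $h(A)$ is $-\frac{\epsilon^2}2\|E[g|A]\|^2$, and similarly for $h(S)$. Recentering saves power $\epsilon^2|E[gX]|^2$. The same argument applies to $V$. Hence

$$\begin{aligned}\|E[g(X)|A]\|^2-\kappa\|E[g(X)|S]\|^2&\ge\ell\,|E[g(X)X]|^2,\\ \theta\|E[g(V)|B]\|^2-\kappa\|E[g(V)|S]\|^2&\ge\ell'|E[g(V)V]|^2.\end{aligned} \tag{11}$$

By approximation, (11) holds for linear $g$. The first line then gives $K_X\preceq I/\ell$. The second line, with the bound $\|E[\xi\cdot V|S]\|^2\ge(\xi^TK_V\xi)^2/(\xi^TK_S\xi)$, gives $K_V\preceq(\theta/\kappa)K_S$. Thus

$$K_S\preceq\Lambda I,\qquad\Lambda=(\kappa/\mu)(1+1/\ell).$$

**A trace identity.** Put

$$P_X=J_A^{-1}-sI,\qquad P_V=J_B^{-1}-I,\qquad T=P_X+P_V+I.$$

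By (F1), $P_X,P_V\succeq0$ and $I\preceq T\preceq K_S\preceq\Lambda I$. Also $u=E[X|A]+P_X\rho_A$ and $v=E[V|B]+P_V\rho_B$. It follows that

$$\mathrm{Cov}(u)=K_X-P_X,\quad\mathrm{Cov}(v)=K_V-P_V,\quad E[u+v|S]=S+T\rho_S.$$

The last vector has covariance $K_S-2T+TJ_ST$. Consequently,

$$T-TJ_ST=\mathrm{Cov}(d)-E[uv^T+vu^T].$$

Multiply by $T^{-1}$, take the trace and apply Lemma 2:

$$n-\mathrm{tr}(J_ST)\ge\frac{\|d\|^2}{2\Lambda}-\eta\|v\|^2. \tag{12}$$

Adding the traces of the two equations in (10) gives

$$\mathrm{tr}(J_AP_X)+\theta\,\mathrm{tr}(J_BP_V)-\kappa(n-\mathrm{tr}J_S)=\ell\,\mathrm{tr}K_X+\ell'\,\mathrm{tr}K_V.$$

After substituting (9), this becomes

$$\kappa\big(n-\mathrm{tr}(J_ST)\big)+\ell\|u\|^2+\ell'\|v\|^2+\mathrm{tr}(H_XP_X)+\mathrm{tr}(H_VP_V)=0.$$

Every term except possibly the first is nonnegative. With (12),

$$\frac{\kappa}{2\Lambda}\|d\|^2+\ell\|u\|^2+\mathrm{tr}(H_VP_V)\le\kappa\eta\|v\|^2. \tag{13}$$

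**Absorbing the error term.** Expand $v=E[V|B]+P_V\rho_B$ and $E[v|S]=E[V|S]+P_V\rho_S$. Conditions (9)–(11) give

$$\theta\,\mathrm{Cov}(v)-\kappa\,\mathrm{Cov}(E[v|S])\succeq\ell'(K_V-P_V)^2-P_VH_VP_V.$$

Therefore

$$\begin{aligned}\mu\|v\|^2&\overset{(a)}\le\kappa\|v-E[v|S]\|^2+\Lambda\,\mathrm{tr}(H_VP_V)\\&\overset{(b)}\le2\kappa\|d\|^2+2\kappa\|u\|^2+\Lambda\,\mathrm{tr}(H_VP_V)\\&\overset{(c)}\le4\Lambda\kappa\eta\|v\|^2.\end{aligned}$$

Step (a) takes the trace and uses $P_V\preceq\Lambda I$. Step (b) uses the definition of $d$. Step (c) is (13) multiplied by $4\Lambda$, together with $4\Lambda\ell\ge4\ge2\kappa$.

Condition (7) says that $4\Lambda\kappa\eta<\mu$. Hence $v=0$, and then $u=0$ by (13). So $A$ and $B$ are Gaussian, and so are $X$ and $V$.

Let $x_i$ and $y_i$ be the eigenvalues of $K_X$ and $K_V$, both in increasing order. Fiedler's inequality [27] gives $\det(I+K_X+K_V)\ge\prod_i(1+x_i+y_i)$. The objective is therefore at most $\sum_i\varphi(x_i,y_i)$. ∎

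### B. A genie-aided bound

When $R_1$ is high, receiver 1 may decode part of the interference. The following lemma builds side information that plays the role of this part for an arbitrary code. Let $N_t$ be $X$ plus an independent standard Brownian motion at time $t$, where $\|X\|<\infty$.

**Lemma 3.** *Suppose that $x\ge0$ and $\mathrm{tr}J_{N_1}\le n/(1+x)$. There are a number $z\ge0$ and a vector $U^*$, generated from $N_1$ and independent randomness, such that $EU^*=EX$ and*

$$I(N_1;U^*)\le h(N_1)-\frac n2\ln\big(2\pi e(1+x)\big)-\frac{nz}2,$$

$$\|N_t-U^*\|^2\le n\big(x+t+16(1+x)z\big)\qquad(0\le t\le1).$$

*Proof.* Rescale by setting $G_c=N_{(1+x)c-x}/\sqrt{1+x}$. For $c\ge1$, define

$$m(c)=c-\frac{c^2}n\mathrm{tr}J_{G_c},\qquad g(c)=\frac1nh(G_c)-\frac12\ln(2\pi ec).$$

By (F2) and (F3), $m\ge0$ and $g'=-m/(2c^2)$.

Fix $c\in[1,32/13)$. Write $k=1/c$, $G=G_c$, $\rho=\rho_G$ and $U=G+c\rho$. Regarding $U$ as a function of $G$,

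$$E\,\mathrm{div}\,U=nkm,\qquad q:=\|\nabla U\|^2/n=m'(c).$$

Consider the observations $O_1=\sqrt r\,G+Z_a$ and $O_2=\sqrt w\,U+Z_b$, with fresh standard Gaussian noises. Let $\Phi(r,w)=I(G;O_1,O_2)/n$. In this proof, a bar denotes subtraction of the conditional mean given $(O_1,O_2)$. Put $a=\|\bar G\|^2/n$ and $b=\|\bar U\|^2/n$. By (F2), $\partial_r\Phi=a/2$ and $\partial_w\Phi=b/2$.

**Exchanging the observations.** The score of $G$ given the observations is $\psi=\rho+\sqrt rZ_a+\xi$, where $\xi=\sqrt w(\nabla U)Z_b$. Its conditional mean is zero, so

$$\psi=k\bar U-(k+r)\bar G+\bar\xi.$$

Direct computation gives $\|\psi\|^2=n(k-k^2m+r+wq)$ and $E[\psi\cdot\bar\xi]=nwq$. Integration by parts gives $E[\psi\cdot\bar U]=-nkm$; it is justified because $\psi$, $U$ and $\nabla U$ are square integrable. Hence

$$\begin{aligned}(k+r)^2a&=k+r+k^2m-wq+\|k\bar U+\bar\xi\|^2/n\\&\ge k+r+k^2m+\tfrac23k^2b-3wq.\end{aligned}$$

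Let $p=kr/(k+r)$ run from $0$ to $13/32$, and set $w=\frac23(\frac{13}{32}-p)$. Along this path the terms in $b$ cancel:

$$\frac d{dp}\big(\Phi-C(cr)\big)\ge\frac m2-\frac32c^2wq.$$

At the end of the path, $\Phi-C(cr)=g(32/13)$. With $w_0=13/48$, integration gives

$$\Phi(0,w_0)\le g(32/13)-\frac{13}{64}m+\frac{169}{2048}c^2q. \tag{14}$$

**Resampling.** From now on, $r=0$ and $w=w_0$. Let $G'$ be a conditionally independent copy of $G$ given $O_2$, and let $U'=U(G')$. Then $\|U-U'\|^2=2nb$.

Given $G'$, the law of $O_2$ is $\mathcal N(\sqrt wU',I)$. Divergence from this law is at least half the squared difference of the means. With $o=E[O_2|G,G']$, symmetry in $(G,G')$ gives

$$I(G;O_2|G')\ge\tfrac14\big(\|o-\sqrt wU'\|^2+\|o-\sqrt wU\|^2\big)\ge nwb/4.$$

Thus $I(G;U')\le I(G;G')\le n\big(\Phi(0,w_0)-w_0b/4\big)$.

For $x/(1+x)\le c'\le1$, (F1) gives

$$E[G_{c'}-U|G]=-c'\rho,\qquad\|G_{c'}-U\|^2=n(c'+m-2c'km).$$

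Since $E[\rho\cdot\bar U]=-nkm-E[\xi\cdot\bar U]$, it follows that

$$\|G_{c'}-U'\|^2=n(c'+m+2b)+2c'E[\xi\cdot\bar U]\le n(c'+16z),$$

where $16z:=m+2b+2\sqrt{w_0qb}$. This is the required distortion bound for $U^*=\sqrt{1+x}\,U'$.

Maximizing over $b$ shows that $(b+\sqrt{w_0qb})/16-w_0b/4\le13q/256$. Together with (14) and data processing,

$$\frac1nI(N_1;U^*)+\frac z2\le g(32/13)-\frac{11}{64}m+\frac{169+104k^2}{2048}c^2q. \tag{15}$$

**Choosing $c$.** It remains to find $c$ for which the right side of (15) is at most $g(1)$. Use the variable $\omega=1-1/c$, and let $m_0=\int_0^{19/32}m\,d\omega\ge0$. Then $dm/d\omega=c^2q$ and $g(32/13)=g(1)-m_0/2$. If no such $c$ exists, then

$$\big(169+104(1-\omega)^2\big)\frac{dm}{d\omega}>1024m_0+352m\qquad(0\le\omega<19/32).$$

On this interval, the polynomial $\chi=\frac{15}4(\omega+\omega^2+\frac34\omega^3)$ satisfies

$$\begin{aligned}\big(169+104(1-\omega)^2\big)\chi'&=\tfrac{15}4\big(273+338\omega+302.25\omega^2-260\omega^3+234\omega^4\big)\\&\le1024+352\chi.\end{aligned}$$

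Since $m\ge0=\chi$ at $\omega=0$, comparison gives $m>m_0\chi$ for $\omega>0$. But $\int_0^{19/32}\chi\,d\omega>1$. Integration yields $m_0>m_0$, a contradiction. ∎

**Theorem 4.** *Let $s\le1/40$, and let $(R_1,R_2)$ lie in the secrecy capacity region, with $R_1=C(P/(1+\bar x))$ for some $\bar x\ge0$.*

1. *If $e^{2R_1}>16$, then $R_2\le f(\bar x)+\Gamma$.*
2. *If $e^{2R_1}>96$ and $\bar x\le1/2$, then $R_2\le f(\bar x)+R_K$.*

*Proof.* Vanishing terms are suppressed. The numerical comparisons below are strict, so the bounds pass to the limit.

Take $X=X_2$. The function $n/\mathrm{tr}J_{N_t}-t$ is nondecreasing and takes values in $[0,Q]$. By (F2), some $x$ between its values at $t=s$ and $t=1$ satisfies

$$h(N_1)-h(N_s)=\frac n2\ln\frac{x+1}{x+s}.$$

Since $h(Y_1|W_1)\ge h(N_1)$, this gives $\alpha_0-\gamma_0\le f(x)$. Write $\beta_0=C(y)$. Then (3) implies

$$R_2\le f(x)+\Gamma,\qquad R_2\le f(x)+C(y)+R_K. \tag{16}$$

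By monotonicity, $\mathrm{tr}J_{N_t}-n/(x+t)$ is first nonnegative and then nonpositive on $[s,1]$. Its integral over this interval is zero. Hence Lemma 3 applies, and

$$h(N_1)-h(N_t)\le\frac n2\ln\frac{x+1}{x+t}\qquad(s\le t\le1).$$

It follows that $h(N_t|U^*)\ge\frac n2\ln\big(2\pi e(x+t)(1+z)\big)$.

Realize $Y_1$ as $N_t+(X_1+\sqrt{1-t}\,\tilde Z)$, with $\tilde Z$ a fresh standard Gaussian vector. Reducing noise increases mutual information, so the second summand has entropy power at least $(1-t)(1+y)$ given $W_1$.

Since $U^*$ is independent of $W_1$, Fano's inequality gives $nR_1\le h(Y_1|U^*)-h(Y_1|U^*,W_1)$. Bound the first entropy using the distortion in Lemma 3, and the second using the conditional EPI:

$$e^{2R_1}\le\frac{P+(1+x)(1+16z)}{1+x+(1-t)y+(x+t)z}\le\max\Big\{1+\frac P{1+x+(1-t)y},\ \frac{16}t\Big\}.$$

Thus $e^{2R_1}>16/t$ implies $x+(1-t)y\le\bar x$.

Taking $t=1$ in (16) proves part 1, because $f$ is increasing. For part 2, take $t=1/6$. The function $f$ is concave and $\frac56f'(\frac12)>\frac12$. Hence $f(\bar x)-f(x)\ge y/2\ge C(y)$, and (16) completes the proof. ∎

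## V. Secrecy Capacity Region

Define

$$F(\Gamma)=\max\Big\{EC(x/s)-\big(E\lambda(x,y)-R_K\big)^+:\ Ex\le Q,\ EC(x+y)\le\Gamma\Big\}. \tag{17}$$

The maximum is over finitely supported laws on $\mathcal D$. It is attained, by compactness and Carathéodory's theorem.

**Theorem 5.** *Assume (2). Let $R_K\ge0$ and $0\le R_1\le C(P)$.*

1. *If $\Gamma>\max\{R_K,C(1)\}+\delta$, then*
$$R_2^*(R_1)=F(\Gamma).$$
2. *If $\Gamma\le\max\{R_K,C(1/2)\}$, or if $R_K\ge C(Q)$, then*
$$R_2^*(R_1)=f(\bar x)+\min\{\Gamma,R_K,C(Q)\},$$
*where $\bar x=\min\{Q,\ P/(e^{2R_1}-1)-1\}$, and $\bar x=Q$ when $R_1=0$.*

*Proof of part 2.* If $\bar x=Q$, then $\Gamma\ge C(Q)$, and the hypothesis forces $R_K\ge C(Q)$. Theorem 2 then attains the single-user capacity $C(Q/s)$.

Otherwise $C(\bar x)\le\Gamma<C(Q)$, and (2) gives $e^{2R_1}>16$. If $\Gamma\le R_K$, part 1 of Theorem 4 matches Theorem 2. In the remaining case $\bar x\le1/2$ and $e^{2R_1}\ge101$, so part 2 of Theorem 4 matches Theorem 2.

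*Proof of part 1.* Both sides are concave and upper semicontinuous, so one may assume $R_1>0$. If $F=C(Q/s)$, then $x=Q$ almost surely, and Theorem 1 attains the single-user capacity. Assume therefore that $F<C(Q/s)$.

**Multipliers.** Problem (17) is convex and strictly feasible. Hence there are $\mu,\ell\ge0$ and $\theta\in[0,1]$ such that, with $\kappa=\mu+\theta$,

$$F(\Gamma)=\max_{\mathcal D}\varphi+\ell Q/2+\mu\Gamma+\theta R_K. \tag{18}$$

Fix an optimal law. Each of its atoms maximizes $\varphi$ on $\mathcal D$, and

$$\ell>0\Rightarrow Ex=Q,\qquad\mu>0\Rightarrow EC(x+y)=\Gamma,\qquad\theta<1\Rightarrow E\lambda\le R_K.$$

For an atom, write $T=1+x+y$. Call the atom *free* if $T<M$, and *saturated* otherwise. A free atom exists because $R_1>0$. Consider

$$\frac1{x+s}-\frac\kappa T-\ell,\qquad\frac\theta{1+y}-\frac\kappa T. \tag{19}$$

The first quantity is nonnegative if $x>0$, and the second is nonnegative if $y>0$. Both are nonpositive at a free atom.

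If $\ell>0$, some atom has $x\ge Q\ge1$. Hence $\ell\le1$ in all cases.

Next, $\mu>0$. Indeed, if $\mu=\theta=0$, then (18) gives $F\ge C(Q/s)$. If $\mu=0<\theta$, then (19) forces $x=0$ at a free atom, and then $1/s\le2$. Both are impossible.

**Some free atom has $y>0$.** Suppose not. The function $(1+x)/(x+s)-\kappa-\ell(1+x)$ is strictly decreasing, so there is just one free atom $(x_0,0)$. It satisfies $\theta\le\kappa/(1+x_0)$.

By (19), every atom has $T/(1+y)\ge1+x_0$. Thus $E\lambda\ge C(x_0)$. If $\theta<1$, this gives $C(x_0)\le R_K$. If $\theta=1$, (19) gives $x_0<1$. In either case,

$$C(x_0)\le\max\{R_K,C(1)\}.$$

Every saturated atom has $x\ge M/4$. This is clear if $y=0$. If $y>0$, (19) gives $x/M\ge\mu/\kappa\ge x_0/(1+x_0)$ and $\mu\le\kappa x/M<1$. Then $\kappa\le2$, so $1/(x_0+s)\le2/(1+x_0)+1$. This forces $x_0\ge1/3$, as needed.

The saturated atoms therefore have total probability at most $4Q/M$. Consequently,

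$$\Gamma=EC(x+y)\le\max\{R_K,C(1)\}+\delta,$$

contrary to the hypothesis.

**Applying Theorem 3.** Let $(x_1,y_1)$ be a free atom with $y_1>0$. By (19), $\theta>0$ and $x_1/T_1=\mu/\kappa$.

For fixed $x$, the maximizer of $\varphi$ over all $y\ge0$ is $y(x)=(\theta x/\mu-1)^+$. For $x>\mu/\theta$,

$$2x\frac d{dx}\varphi(x,y(x))=\frac x{x+s}-\mu-\ell x. \tag{20}$$

The right side is strictly concave, and $x_1$ is a local maximum of $\varphi(x,y(x))$. Hence (20) vanishes at $x_1$, has nonpositive slope there, and is negative for $x>x_1$. The slope condition reads

$$\ell\ge s/(x_1+s)^2.$$

For $x\le x_1$, the point $(x,y(x))$ lies in $\mathcal D$. Thus $\max_{\mathcal D}\varphi$ is the maximum over the whole quadrant, and every atom has $x\le x_1$.

Since $\ell>0$, one has $Ex=Q$. Theorem 1 therefore attains $F(\Gamma)$. It also follows that $x_1\ge1$. Then $\kappa+\ell\le\theta+\mu+\ell x_1\le2$, and

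$$36s\Big(\frac\kappa\mu\Big)^2\Big(1+\frac1\ell\Big)\le36M^2\,\frac{s+(x_1+s)^2}{x_1^2}<40M^2<e^{2/(5s)},$$

where the last inequality follows from (2). So condition (7) holds.

For any code, apply Theorem 3 with $X=X_2$ and with $V$ distributed as $X_1$ given $W_1=w$. Averaging over $w$,

$$\alpha_0+\theta\beta_0-\kappa\gamma_0\le\max_{\mathcal D}\varphi+\ell Q/2.$$

Now combine the three bounds in (3) with weights $\mu$, $1-\theta$ and $\theta$. By (18), $R_2\le F(\Gamma)$. ∎

*Remarks:*

1. The only rates not covered satisfy
$$\max\{R_K,C(1/2)\}<\Gamma\le\max\{R_K,C(1)\}+\delta.$$
This interval has length at most $\frac12\ln\frac43+\delta$, where the first term is below $0.21$ bit. Its length is $\delta$ when $R_K$ is at least half a bit. No rate is left out when $R_K\ge C(Q)$.

2. In part 1, two power levels suffice. If $F<C(Q/s)$, the proof leaves one atom with jamming and at most one atom $(x_0,0)$ without it. If $F=C(Q/s)$, then $x=Q$, and a constant $y$ is optimal because $\lambda(Q,y)$ is convex and decreasing in $C(Q+y)$.

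3. If both atoms are present, (19) gives $x_0\ge\frac12-s$ and $T\le4x$ at each of them. Then $\Gamma\le\frac12\ln(4Q)$ by Jensen's inequality. For $\Gamma>\frac12\ln(4Q)$, part 1 therefore has the closed form
$$R_2^*=C(Q/s)-\Big(-\tfrac12\ln\big(1-Qe^{-2\Gamma}\big)-R_K\Big)^+.$$

## VI. Numerical Results

Take $\mathrm{SNR}_1=\mathrm{SNR}_2=50$ dB and $\mathrm{INR}=20$ dB, which satisfy (2). In bits, $C(P)\approx8.305$ and $\delta\approx0.033$. With a key rate of one bit, Theorem 5 gives the exact boundary for all $R_1$ outside $[7.27,7.31]$. Without a key, it gives the exact boundary outside $[7.77,8.02]$.

The table compares two keyless boundary points with the smaller of the outer bounds in [1, Theorems 3 and 4]. All entries are in bits.

| $R_1$ | Exact $R_2^*$ | Outer bound of [1] | Optimal scheme |
|---|---|---|---|
| 3.900 | 8.123 | 8.304 | Theorem 1 |
| 8.144 | 3.825 | 5.137 | Theorem 2 |

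## VII. Conclusion

Under condition (2), this paper determined the secrecy capacity region of the Gaussian Z-IC with a shared key, for every key rate and arbitrary stochastic encoders, outside one short interval of $R_1$. Above that interval, key rate splitting is optimal and jamming is unnecessary. Below it, the whole key can be spent inside the wiretap code, and Gaussian artificial noise with power control is optimal. Structured jamming gives no gain on either side. The remaining interval, and channels that violate (2), are not settled here.

## References

[1] Somalatha U and P. Mohapatra, "On the secrecy capacity of 2-user Gaussian Z-interference channel with shared key," arXiv:2105.08975, 2021.

[2] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, 1949.

[3] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

[4] S. Leung-Yan-Cheong and M. Hellman, "The Gaussian wire-tap channel," *IEEE Trans. Inf. Theory*, 1978.

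[5] H. Yamamoto, "Rate-distortion theory for the Shannon cipher system," *IEEE Trans. Inf. Theory*, 1997.

[6] W. Kang and N. Liu, "Wiretap channel with shared key," *Proc. IEEE ITW*, 2010.

[7] Z. Li, R. D. Yates, and W. Trappe, "Secrecy capacity region of a class of one-sided interference channel," *Proc. IEEE ISIT*, 2008.

[8] E. Tekin and A. Yener, "The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming," *IEEE Trans. Inf. Theory*, 2008.

[9] X. Tang, R. Liu, P. Spasojević, and H. V. Poor, "Interference assisted secret communication," arXiv:0908.2397, 2009.

[10] R. Bustin, M. Vaezi, R. F. Schaefer, and H. V. Poor, "On the secrecy capacity of the Z-interference channel," *Proc. Int. Zurich Seminar*, 2016.

[11] P. Mohapatra, C. R. Murthy, and J. Lee, "On the secrecy capacity region of the two-user symmetric Z interference channel with unidirectional transmitter cooperation," *IEEE Trans. Inf. Forensics Security*, 2017.

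[12] Y.-C. Chan and S. A. Jafar, "Secure GDoF of the Z-channel with finite precision CSIT: How robust are structured codes?" arXiv:2011.12947, 2020.

[13] I. Sason, "On achievable rate regions for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, 2004.

[14] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[15] J. Liu, "Stability of the Gaussian stationary point in the Han–Kobayashi region for Z-interference channels," arXiv:2209.00163, 2022.

[16] R. Wydaeghe, "A counterexample to the conjectured optimality of Gaussian Han–Kobayashi coding," arXiv:2612.24778, 2026.

[17] M. H. M. Costa, "Noisebergs in Z Gaussian interference channels," *Proc. ITA Workshop*, 2011.

[18] N. Blachman, "The convolution inequality for entropy powers," *IEEE Trans. Inf. Theory*, 1965; see also O. Rioul, "Information theoretic proofs of entropy power inequalities," arXiv:0704.1751.

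[19] M. Madiman and A. Barron, "Generalized entropy power inequalities and monotonicity properties of information," *IEEE Trans. Inf. Theory*, 2007.

[20] O. Johnson and A. Barron, "Fisher information inequalities and the central limit theorem," *Probab. Theory Related Fields*, 2004.

[21] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, 2014.

[22] A. Gohari and V. Anantharam, "Evaluation of Marton's inner bound for the general broadcast channel," *IEEE Trans. Inf. Theory*, 2012.

[23] R. Etkin, D. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, 2008.

[24] R. Eldan, J. Lehec, and Y. Shenfeld, "Stability of the logarithmic Sobolev inequality via the Föllmer process," *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.

[25] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2006.

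[26] C. Villani, "A short proof of the 'concavity of entropy power'," *IEEE Trans. Inf. Theory*, 2000.

[27] M. Fiedler, "Bounds for the determinant of the sum of Hermitian matrices," *Proc. Amer. Math. Soc.*, 1971.
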